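\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rob}{\operatorname{Rob}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Does Closing the Modality Gap Improve Robustness?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models such as CLIP place images and texts in separate regions of their embedding space. Chowers, Naparstek, Barzelay and Weiss gave a theorem stating that removing an orthogonal gap between these regions makes retrieval more robust to noise. In this paper we derive the theorem from one observation: the smallest perturbation that fools the model without the gap is orthogonal to the gap, so it also fools the model with the gap. The proof takes a few lines and needs no lemma, angle or variance. It applies to all rotation-invariant noise. We show that this is the full range of the theorem: isotropic covariance alone, which is the literal original hypothesis, admits a counterexample, and so does every distribution that is not rotation invariant, at some noise level. A separate argument extends the result to any number of captions under independent Gaussian noise.
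\end{abstract}

\section{Introduction}

Contrastive multi-modal models \cite{clip} classify an image by finding the caption nearest to it in a shared embedding space. In that space the images and the captions form two distant clusters, and the offset between them is called the modality gap \cite{liang}. The offset is close to orthogonal to both clusters \cite{zhang23}. When it is exactly orthogonal, removing it changes no prediction, so one might expect it to be harmless.

Chowers et al.\ \cite{chowers} argue that the harm appears once the embeddings are perturbed. Their main result \cite[Theorem~3.4]{chowers}, which answers the question in their title, concerns two captions under noise of zero empirical mean and covariance $\sigma^2I$. It says that an image is more likely to keep its nearest caption after the gap has been closed.

In this work we give a simpler proof (Section~\ref{sec:main}). We follow a single perturbation, the smallest successful one, and notice that it does not see the gap. The same one-line identity then explains both why clean predictions are unchanged and why robustness improves.

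The hypothesis on the noise needs care. If only its covariance is prescribed, the statement is false. We therefore take isotropic noise to mean \emph{rotation-invariant} noise, such as $\mathcal N(0,\sigma^2I)$. Section~\ref{sec:sharp} shows that this reading is forced, since no other distribution satisfies the theorem at all noise levels. It also shows that a worst-case version holds under the covariance hypothesis. Section~\ref{sec:many} treats more than two captions. The main proof depends on neither of these two sections.

\section{Related Work}

The gap was identified by Liang et al.\ \cite{liang}. Zhang et al.\ \cite{zhang23} observed its orthogonality and used it to transfer classifiers between modalities. Explanations of how training produces an orthogonal gap appear in \cite{zhang24,chowers}. We do not revisit them, as the robustness theorem takes orthogonality as a hypothesis. Recent studies \cite{sato,sharma} show that in real models, where orthogonality is inexact, translating along the gap adds a class-dependent bias that can lower clean accuracy.

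The only earlier arguments we know for the robustness theorem are the two in \cite[Appendix~A]{chowers}. Both begin with a lemma, proved by Pythagoras' theorem, that closing the gap brings the query nearer to the mean caption. The first then represents the noise as a rotation of the decision boundary and compares angles. The second computes the variance of the noise in the score and infers that a smaller variance gives a smaller tail. Each needs an unstated symmetry, because the effect of a rotation depends on its direction as well as its angle, and variances do not order tails. We keep from \cite{chowers} the description of retrieval by a separating hyperplane, and the fact that orthogonal translations preserve clean predictions, which we reprove. The lemma and both calculations are dropped.

Our tools are classical. The link between a linear classifier's error under noise and its distance to the nearest error is well known in adversarial robustness; see Ford et al.\ \cite{ford}. What we add to it is the transfer of the nearest error across the gap. Our converse is a version of the fact that orthogonally increasing functions increase with the norm, due to Gudder and Strawther \cite{gudder}. The worst-case calculation is the one behind minimax classification \cite{lanckriet}. For many captions we combine the noncentral chi-squared law with zero degrees of freedom \cite{siegel} and the exchange argument of ranking and selection \cite{bahadur,eaton}. Alam and Rizvi \cite{alam} studied closely related questions on selection among noncentral chi-squared populations, and for that part we claim only the application to the gap.

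\section{Theory}

\subsection{Notation and Definitions}

Let $\X$ (captions) and $\Y$ (images) be finite subsets of $\R^d$, $d\ge2$, with means $\mu_x$ and $\mu_y$. The gap is $g=\mu_y-\mu_x$, and closing it replaces each $y\in\Y$ by $y-g$. In \cite{chowers} the clean embeddings are unit vectors. Our positive results do not need this, and our counterexamples respect it.

\begin{assumption}[Orthogonality \cite{zhang23,chowers}]\label{ortho}
For all $x\in\X$ and $y\in\Y$,
\[
g^T(x-\mu_x)=g^T(y-\mu_y)=0 .
\]
\end{assumption}

Nearest neighbors are Euclidean, and ``nearest'' always means strictly nearest. If $x_1$ is the nearest caption to a query $q$, then $\Rob(q)$ denotes the probability that it is still nearest after each $x_i$ is replaced by $x_i+\epsilon_i$. The robustness of a model is the average of this quantity over its queries, so it suffices to treat one query.

For two captions, noise with \emph{zero empirical mean} has the form $\epsilon_1=\eta$, $\epsilon_2=-\eta$. It is \emph{rotation invariant} if $U\eta$ has the same law as $\eta$ for every rotation $U$. Such noise has covariance $\sigma^2I$ whenever it has second moments, although we do not require them.

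\subsection{Closing the Gap Increases Robustness}\label{sec:main}

Once the gap is closed, the query and both captions lie in a hyperplane orthogonal to $g$. The cheapest way to change the prediction stays inside this hyperplane, and there the gap makes no difference.

\begin{theorem}\label{main}
Let $\X=\{x_1,x_2\}$ and $\Y$ satisfy Assumption~\ref{ortho}, and let $x_1$ be nearest to $y\in\Y$. Then $x_1$ is nearest to $y-g$, and for all rotation-invariant noise with zero empirical mean,
\[
\Rob(y-g)\ge\Rob(y).
\]
The inequality is strict if $g\ne0$ and $\eta$ has full support, for example if $\eta\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.
\end{theorem}

\begin{proof}
Put the origin at $\mu_x$ and write $z=y-g$. The noisy captions are $\pm(x_1+\eta)$, so a query $q$ fails to retrieve the first one exactly when $\eta$ lies in
\[
H_q=\{\eta:\ q^T(x_1+\eta)\le0\}.
\]
By assumption $x_1\perp g$ and $z\perp g$. The first relation gives
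\begin{equation}\label{agree}
y^T(x_1+\eta)=z^T(x_1+\eta)\quad\text{for all }\eta\perp g .
\end{equation}
Taking $\eta=0$ shows that $x_1$ is nearest to $z$, so $H_y$ and $H_z$ are half-spaces that miss the origin.

The shortest vector $\eta^*$ in $H_z$ is a multiple of $z$. It is therefore orthogonal to $g$, and by \eqref{agree} it lies in $H_y$. So $H_y$ is at least as close to the origin as $H_z$, and a rotation that aligns their normals carries $H_z$ into $H_y$. Hence $P(\eta\in H_z)\le P(\eta\in H_y)$.

If $g\neq0$, then $\eta^*$ is not a multiple of $y=z+g$, so $H_y$ is strictly closer. The rotated $H_z$ then omits a slab of $H_y$, which has positive probability under full support.
\end{proof}

Strictness needs some condition on the support, since for small bounded noise both probabilities equal one.

Chowers et al.\ also remark that other orthogonal translations help. This follows by writing down the distance from the origin $\mu_x$ to $H_q$, which is
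\begin{equation}\label{radius}
r(q)=\frac{q^Tx_1}{\norm{q}} .
\end{equation}

\begin{corollary}\label{partial}
In the setting of Theorem~\ref{main}, let $v\perp x_1-x_2$ satisfy $\norm{y-v-\mu_x}<\norm{y-\mu_x}$. Then $\Rob(y-v)\ge\Rob(y)$. Moreover, $\Rob(y-\alpha g)$ is a nonincreasing function of the remaining gap $|1-\alpha|\,\norm g$. Both statements are strict under full support.
\end{corollary}

\begin{proof}
As above, $\Rob(q)$ is a nondecreasing function of $r(q)$, and is increasing under full support. Both translations fix the positive numerator in \eqref{radius}. The first lowers the denominator, and the second turns it into $(\norm z^2+(1-\alpha)^2\norm g^2)^{1/2}$.
\end{proof}

\subsection{Why Should the Noise Be Rotation Invariant?}\label{sec:sharp}

Mean zero and covariance $\sigma^2I$ are not enough, even when the coordinates of the noise are independent and symmetric.

\begin{example}\label{counter}
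Fix $\sigma>0$, and let $\eta\in\R^2$ have independent coordinates uniform on $\{\pm\sigma\}$. Choose $0<p<\min(\sigma,1)$ and set
\[
x_{1,2}=\bigl(\pm p,\sqrt{1-p^2}\bigr),\qquad y_{1,2}=\mu_x+s\,(\pm1,1),
\]
where $s>0$ makes $y_1,y_2$ unit vectors. Then $g=(0,s)$ and Assumption~\ref{ortho} holds, but
\begin{align*}
\Rob(y_1)&=P(p+\eta_1+\eta_2>0)=3/4,\\
\Rob(y_1-g)&=P(p+\eta_1>0)=1/2 .
\end{align*}
The values for $y_2$ are the same by symmetry. Closing the gap makes this model less robust.
\end{example}

Every departure from rotation invariance can be exposed by some configuration.

\begin{theorem}\label{converse}
Let $\xi$ be a random vector in $\R^d$. Suppose that $\Rob(y-g)\ge\Rob(y)$ holds under the noise $\eta=\sigma\xi$ for every $\sigma>0$ and all unit-norm embeddings $\X,\Y,y$ as in Theorem~\ref{main}. Then $\xi$ is rotation invariant.
\end{theorem}

\begin{proof}[Proof Sketch]
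Four points on a circle compare the projections of $\xi$ in two directions at angle $\theta$, with a loss of $\cos\theta$ in scale. Turning in $n$ equal steps replaces this factor by $\cos^n(\theta/n)\to1$, so all projections have the same law. The full proof is in Appendix~\ref{app:converse}.
\end{proof}

If only the first two moments of the noise are known, closing the gap still improves the robustness that can be guaranteed.

\begin{corollary}\label{moments}
Let $\X,\Y,y$ be as in Theorem~\ref{main}, with $g\ne0$, and let $\sigma>0$. The minimum of $\Rob(q)$ over all laws of $\eta$ with mean zero and covariance $\sigma^2I$ is strictly larger at $q=y-g$ than at $q=y$.
\end{corollary}

\begin{proof}[Proof Sketch]
The minimum is $r(q)^2/(r(q)^2+\sigma^2)$, and we have seen that closing the gap increases $r$. The full proof is in Appendix~\ref{app:moments}.
\end{proof}

\subsection{The Result Extends to Many Captions}\label{sec:many}

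The controlled experiments of \cite{chowers} use many captions and independent Gaussian noise, whose empirical mean is not zero. The arguments in their appendix treat two captions. The next theorem covers the experimental noise model, with no condition on the margin.

\begin{theorem}\label{many}
Let $\X=\{x_1,\dots,x_N\}$ with $N\ge2$, and let $x_1$ be nearest to $y$. Let $v$ be orthogonal to every $x_i-\mu_x$, with $\norm{y-v-\mu_x}<\norm{y-\mu_x}$. Then $x_1$ is nearest to $y-v$, and for independent $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$,
\[
\Rob(y-v)>\Rob(y).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
In distribution, moving the query from $y-v$ back to $y$ adds i.i.d.\ terms to the noisy squared distances. These terms can spoil a correct retrieval or repair a wrong one. Exchanging two indices pairs each repair with a more likely spoiling. The full proof is in Appendix~\ref{app:many}.
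\end{proof}

Under Assumption~\ref{ortho} with $g\ne0$, the theorem applies to every $y\in\Y$ with $v=g$.

\section{Discussion}

An orthogonal gap offers no protection against perturbations orthogonal to it, and the best attack on the gap-free model is such a perturbation. This is all that the robustness theorem requires. The conclusion holds for all configurations and noise levels precisely when the noise is rotation invariant.

Our counterexamples do not conflict with the gains measured in \cite{chowers} under non-Gaussian noise, quantization and rephrasing. They show that a proof of those gains must use more than orthogonality and the covariance of the noise. Finding the relevant property of real embeddings is a natural next step.

\appendix

\section{Theorem Proofs}

Theorem~\ref{main} and Corollary~\ref{partial} were proved in full in Section~\ref{sec:main}. This appendix proves the complementary results.

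\subsection{Proof of Theorem~\ref{converse}}\label{app:converse}

\begin{proof}
For a unit vector $e$, let $F_e(t)=P(t+e^T\xi>0)$. This function is nondecreasing and left-continuous.

Let $e,f$ be unit vectors at angle $\theta\in(0,\pi/2)$, and write $f=e\cos\theta+u\sin\theta$ with $u\perp e$ a unit vector. Take
\[
\X=\{\pm e\},\quad \Y=\{\pm e\cos\theta+u\sin\theta\},\quad y=f .
\]
Then $g=u\sin\theta$, Assumption~\ref{ortho} holds, $e$ is nearest to $y$, and $y-g=e\cos\theta$. With $\sigma=1/t$, the hypothesis reads
\[
F_e(t)\ge F_f(t\cos\theta)\qquad(t>0).
\]
Now let $e,f$ make any angle $\theta\in(0,\pi]$. Divide a great-circle arc of length $\theta$ from $e$ to $f$ into $n\ge3$ equal parts. Applying the inequality to each part gives
\[
F_e(t)\ge F_f\bigl(t\cos^n(\theta/n)\bigr).
\]
Letting $n\to\infty$ yields $F_e(t)\ge F_f(t)$. By symmetry, $F_e(t)$ does not depend on $e$ for $t>0$.

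Since $P(e^T\xi\le-t)=1-F_e(t)$ and $P(e^T\xi\ge t)=1-F_{-e}(t)$, the law of $e^T\xi$ does not depend on $e$. The characteristic function of $\xi$ is therefore radial, so $\xi$ is rotation invariant.
\end{proof}

\subsection{Proof of Corollary~\ref{moments}}\label{app:moments}

\begin{proof}
Put the origin at $\mu_x$, and let $r=r(q)>0$ and $Z=q^T\eta/\norm q$. Then $\Rob(q)=P(Z>-r)$. Cantelli's inequality states that a variable $Z$ with mean zero and variance $\sigma^2$ satisfies
\[
P(Z\le-r)\le\frac{\sigma^2}{r^2+\sigma^2}.
\]
Equality holds when $Z$ equals $-r$ with this probability and $\sigma^2/r$ otherwise. Adding independent uniform $\pm\sigma$ coordinates orthogonal to $q$ extends this $Z$ to an admissible $\eta$. So the minimum of $\Rob(q)$ is $r^2/(r^2+\sigma^2)$, which is increasing in $r$. The proof of Theorem~\ref{main} showed that $r(y-g)>r(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{many}}\label{app:many}

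\begin{proof}
Translate and rescale so that $\mu_x=0$ and $\sigma=1$. Put $z=y-v$, $\lambda_i=\norm{x_i-z}^2$ and $c=\norm y^2-\norm z^2>0$. Since $v\perp x_i$, we have $\norm{x_i-y}^2=\lambda_i+c$. In particular $\lambda_1<\lambda_j$ for all $j\ne1$, so $x_1$ is nearest to $z$.

\smallskip\noindent\emph{The gap acts as extra noise.}
The variables $S_i=\norm{x_i+\epsilon_i-z}^2$ are independent and noncentral chi-squared, with
\[
\E\,e^{-tS_i}=(1+2t)^{-d/2}\,e^{-\lambda_it/(1+2t)}\qquad(t\ge0).
\]
Let $W_1,\dots,W_N$ be i.i.d.\ and independent of $S$, each a sum of a $\mathrm{Poisson}(c/2)$ number of independent exponential variables of mean $2$. Then $\E\,e^{-tW_i}=e^{-ct/(1+2t)}$, so adding $W_i$ replaces $\lambda_i$ by $\lambda_i+c$. Thus $S+W$ has the law of the vector of noisy squared distances from $y$. The indices
\[
I=\argmin_i S_i,\qquad J=\argmin_i\,(S_i+W_i)
\]
are almost surely unique, and $\Rob(z)=P(I=1)$ and $\Rob(y)=P(J=1)$. Writing $p_{ij}=P(I=i,J=j)$, we get
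\begin{equation}\label{difference}
\Rob(z)-\Rob(y)=\sum_{j\ne1}(p_{1j}-p_{j1}).
\end{equation}

\smallskip\noindent\emph{The correct order is more likely.}
The noncentral chi-squared density with parameter $\lambda$ is
\[
f_\lambda(s)=2^{-d/2}e^{-(\lambda+s)/2}s^{d/2-1}\varphi(\lambda s)\qquad(s>0),
\]
where $\varphi(u)=\sum_{k\ge0}a_ku^k$ and $a_k=1/(4^kk!\,\Gamma(d/2+k))$. For $0\le\lambda<\nu$ and $0<s<t$,
\begin{multline*}
\varphi(\lambda s)\varphi(\nu t)-\varphi(\lambda t)\varphi(\nu s)\\
=\sum_{k<l}a_ka_l(\lambda^k\nu^l-\lambda^l\nu^k)(s^kt^l-s^lt^k).
\end{multline*}
All terms are nonnegative and the term $(k,l)=(0,1)$ is positive. Therefore
\begin{equation}\label{order}
f_\lambda(s)f_\nu(t)>f_\lambda(t)f_\nu(s).
\end{equation}

\smallskip\noindent\emph{The exchange.}
Fix $j\ne1$ and swap coordinates $1$ and $j$ in both $S$ and $W$. This maps $\{I=1,J=j\}$ onto $\{I=j,J=1\}$ and preserves the product of Lebesgue measure with the law of $W$. With respect to that measure, $(S,W)$ has density $\prod_if_{\lambda_i}(s_i)$. On the first event $s_1<s_j$, so by \eqref{order} the swap strictly lowers the density. Hence $p_{1j}\ge p_{j1}$, strictly whenever $p_{1j}>0$.

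Finally, $P(I=1)>0$, and $W_1$ is unbounded and independent of all the other variables. So $p_{1j}>0$ for some $j\ne1$, and \eqref{difference} is positive.
\end{proof}

\subsection{Extension to General Covariance}

The appendix of \cite{chowers} also considers noise with covariance $C$. We prove the corresponding statement for two captions and $\eta=C^{1/2}\xi$ with $\xi$ rotation invariant, which includes $\eta\sim\mathcal N(0,C)$.

Put the origin at $\mu_x$. The variable $q^T\eta$ has the law of $\sqrt{q^TCq}\,\xi_1$, so
\[
\Rob(q)=P\bigl(q^Tx_1+\sqrt{q^TCq}\;\xi_1>0\bigr).
\]
For fixed $q^Tx_1>0$, this event can only grow as $q^TCq$ decreases. Hence $\Rob(y+v)\ge\Rob(y)$ whenever $v\perp x_1-x_2$ and $2v^TCy+v^TCv\le0$, which is the condition given in \cite{chowers}. This is their variance argument, with an identity in distribution supplying the step from variances to tails.

\end{document}
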